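# Can the Partition Function Hide a Tree Conditional Random Field?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local edge scores can miss the structure of a tree Conditional Random Field (CRF) for two reasons. Dependent inputs can imitate edges, and the partition function couples all of the variables. We ask what the partition function can do alone. For binary outputs with independent inputs and input-free edge factors, we prove that the absolute covariance always recovers the tree, without observing any inputs. It is essentially the only local score that does, and every local linear combination of entropies fails. If one output has a third label, no local score works. However, a comparison between two candidate edges, computed from four vertices, still succeeds. It handles binary tree CRFs with arbitrary cross factors, and associative CRFs with any number of labels, whenever the inputs are Markov on the tree. For binary outputs, both methods have sample bounds that are logarithmic in the model size and independent of the degree.

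## 1. Introduction

Bradley and Guestrin (2010) proposed learning a tree CRF $P(\mathcal Y|\mathcal X)$ by scoring each pair of outputs from its own inputs and taking a maximum spanning tree. They identified the exact condition for success, the *Score Decay Assumption*, and showed that every linear combination of local entropies violates it on some model. They attribute the difficulty to the partition function $Z(\mathcal X)$. Their negative result, though, also uses the freedom to place arbitrary factors over $\mathcal X$.

These are different obstacles. Two distant outputs with identical inputs may look adjacent even in a model with no edges. We remove this confounding and ask: *if the inputs have no misleading dependencies, can the partition function still hide the tree?*

The question is nontrivial even for independent inputs. Since $1/Z(\mathcal X)$ does not factor, the data are not Markov on the tree, and the data processing argument behind the algorithm of Chow and Liu (1968) does not apply. Our answer has three parts.

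- For the basic binary model, the partition function defeats every ranking of edges except one, the ranking by absolute covariance (Theorems 1 and 2).
- With three labels, it defeats all local scores, with no restriction on their form (Theorem 4).
- On a much larger class, it cannot defeat a direct comparison of two candidate edges (Theorem 6). The result applies to all the synthetic families tested by Bradley and Guestrin.

## 2. Models and Local Scores

All variables take finitely many values, and all factors are positive. Each output $Y_i$, $1\le i\le n$, has an input $X_i$, which may be constant. A CRF on a tree $T$ has the form
$$P(y|x)=\frac1{Z(x)}\prod_i\phi_i(y_i,x_i)\prod_{(i,j)\in T}\phi_{ij}(y_i,y_j,x_i,x_j).$$
Deleting an edge $(i,j)$ splits $T$ into *$i$'s side* and *$j$'s side*.

**Definition:** The *table* $\pi_{ij}$ of a pair is the law of $(X_i,Y_i,X_j,Y_j)$. A *local score* is any real function $S$ of tables that is symmetric in the two vertices. It is *valid* for a class of models if each of them satisfies the Score Decay Assumption (SDA): $S(\pi_{ij})>S(\pi_{kl})$ whenever $(i,j)$ is an edge of the path between nonadjacent vertices $k,l$.

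The SDA holds exactly when $T$ is the unique maximum spanning tree (Bradley & Guestrin, 2010, Theorem 1). We study two classes.

**Definition:** The *binary combs* $\mathcal B$ have independent inputs, outputs in $\{\pm1\}$, and
$$P(y|x)\propto\exp\Big(\sum_{(i,j)\in T}J_{ij}y_iy_j+\sum_i h_i(x_i)y_i\Big),\qquad J_{ij}\ne0 .$$
We call $h_i(X_i)$ the *field* at $i$.

**Definition:** In the *ladders* $\mathcal L$, the law $P(\mathcal X)$ is positive and Markov on $T$, every output has two distinguished labels $\pm1$, and every edge factor is *aligned*. To define alignment, fix $x_i,x_j$, write $\phi(s,t)=\phi_{ij}(s,t,x_i,x_j)$, and let
$$\theta(x_i,x_j)=\frac{\phi(+,+)\phi(-,-)}{\phi(+,-)\phi(-,+)} .$$
We require every cross ratio $\phi(s,t)\phi(s',t')/(\phi(s,t')\phi(s',t))$ to lie between $1/\theta$ and $\theta$, inclusive. We also require $\theta\neq1$ for at least one $(x_i,x_j)$, so that the two outputs interact.

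For binary outputs, the condition on cross ratios is automatic. For any number of labels, it holds for associative factors $\exp(J\,\mathbf 1[s=t])$ of either sign. It also holds for log-supermodular factors on ordered labels, with $\pm1$ naming the extremes. Cross factors $\phi(Y_i,X_j)$ do not affect it. Clearly $\mathcal B\subset\mathcal L$.

### 2.1. Related Work

Bradley and Guestrin (2010) is the closest work. They leave open which subclasses admit a valid score, and their sample bound assumes the SDA. Chechetka and Guestrin (2010) let the tree depend on the input. Meshi et al. (2013) prove that finding the best max-margin tree is NP-hard. Guarantees for neighborhood regression in Markov random fields, such as that of Klivans and Meka (2017), are exponential in the total factor strength at a vertex.

For tree Ising models without fields, ranking by covariance and by mutual information coincide (see Bresler & Karzand, 2020). Katiyar et al. (2020) study unknown noise applied *after* the outputs are drawn, and show that the tree is then identifiable only up to exchanging leaves with their neighbors. Our inputs act *before* normalization. In that respect, a closer analogue is the linear power-grid model of Deka et al. (2016), where a spanning tree of second moments recovers a network driven by uncorrelated loads.

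For *fixed* fields, Berger et al. (2005) on trees and Ding et al. (2023) on all ferromagnetic graphs show that influence, and hence covariance, is largest at zero field. Those results control $\mathrm{Cov}(Y_a,Y_b|\mathcal X)$. Theorem 1 also controls the additional covariance created by random fields, with no loss in the constant.

Lemma 5 uses the cross-ratio bound for positive bilinear forms familiar from Birkhoff (1957). It is related to the attenuation of odds ratios by omitted independent covariates (Gail et al., 1984).

## 3. Recovering Trees with Scores

**Example:** Take a chain $1-2-3$ with equal, large couplings $J$. Let the end fields have fair signs and magnitude much larger than $J$, and let the middle field be $\pm J$ with fair sign. Then $Y_1,Y_3$ are nearly independent, and $Y_2$ is nearly the majority of the three signs. Conditioning on $Y_2$ *creates* dependence between $Y_1$ and $Y_3$, where in a Markov chain it would remove it. ■

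### 3.1. Covariance Decays

Write $c_{ab}=|\mathrm{Cov}(Y_a,Y_b)|$, with the inputs averaged out. We use Harris's inequality (Harris, 1960): two coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

**Theorem 1** *In every model in $\mathcal B$, we have $c_{ab}\ge \mathrm E|\mathrm{Cov}(Y_a,Y_b|\mathcal X)|>0$. If $(j,k)\in T$ and $a$ is on $j$'s side, then*
$$c_{ak}\le \tanh|J_{jk}|\cdot c_{aj}. \tag{1}$$
*Hence the absolute covariance is valid for $\mathcal B$.*

Equality holds in (1) when all fields vanish, so the constant is optimal.

**Proof:** Since $T$ is a tree, we can negate some outputs to make all couplings positive. Given $x$, the outputs along a path form a Markov chain in which each conditional mean is a strictly increasing affine function of the preceding output. Thus $\mathrm{Cov}(Y_a,Y_b|x)>0$.

This covariance equals $\partial\,\mathrm E[Y_a|x]/\partial h_b$, so every conditional mean increases in every field. By Harris's inequality, $\mathrm E[Y_a|\mathcal X]$ and $\mathrm E[Y_b|\mathcal X]$ have nonnegative covariance. The law of total covariance gives the first claim, and lets us drop absolute values.

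For (1), let $\tau=\tanh J_{jk}$ and $p=\mathrm E Y_a$. Write $\langle\cdot\rangle$ for expectation given the inputs, in the model with edge $(j,k)$ deleted. Put
$$m=\langle Y_j\rangle,\quad f=\langle Y_a-p\rangle,\quad g=\langle (Y_a-p)Y_j\rangle,\quad r=\langle Y_k\rangle .$$
The triple $(m,f,g)$ depends only on the inputs on $j$'s side, so it is independent of $U=\tau r$. Restoring the edge multiplies the weights by $1+\tau y_jy_k$. Given the inputs, the means of $Y_a-p$, $(Y_a-p)Y_j$ and $(Y_a-p)Y_k$ in the original model are therefore
$$\frac{f+Ug}{1+Um},\qquad \frac{g+Uf}{1+Um},\qquad \frac{rf+\tau g}{1+Um}.$$
For $u\in(-1,1)$, define
$$F(u)=\mathrm E\frac f{1+um},\qquad G(u)=\mathrm E\frac g{1+um},\qquad A(u)=F(u)+uG(u).$$
Averaging the three means gives
$$\mathrm E A(U)=0,\qquad c_{ak}-\tau c_{aj}=\frac{1-\tau^2}{\tau}\,\mathrm E[UF(U)]. \tag{2}$$

We have $A(u)=\mathrm E M_u$, where $M_u=(f+ug)/(1+um)$. This is the conditional mean of $Y_a-p$ on $j$'s side after adding the field $\operatorname{artanh}u$ at $j$. It increases in $u$ and in all the fields. So $A$ is continuous and increasing, and by (2) it has a zero $u_0$. Let
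$$B(u)=F(u)+u_0G(u)=\mathrm E\Big[M_{u_0}\,\frac{1+u_0m}{1+um}\Big].$$
The variable $M_{u_0}$ has mean zero. The fraction decreases in $m$ if $u>u_0$ and increases in $m$ if $u<u_0$, while $m$ increases in the fields. Harris's inequality and the monotonicity of $A$ now give
$$(u-u_0)B(u)\le0\le(u-u_0)A(u).$$
Direct expansion shows that
$$(u-u_0)\big(uF(u)+u_0A(u)\big)=u^2B(u)-u_0^2A(u).$$
Multiplying by $u-u_0$, we get $uF(u)+u_0A(u)\le0$ for $u\ne u_0$, and by continuity for all $u$. Since $\mathrm EA(U)=0$, it follows that $\mathrm E[UF(U)]\le0$. With (2), this proves (1).

Finally, let $(i,j)$ be an edge on the path between nonadjacent $k,l$. Applying (1) repeatedly at the two ends of the path gives $c_{kl}\le c_{ij}\prod_e\tanh|J_e|$, where $e$ ranges over its other edges. Since $c_{ij}>0$, the SDA holds. ■

### 3.2. Covariance Is the Only Choice

One might expect other scores to work as well, particularly ones that use the inputs. In fact every valid score must order true edges as the covariance does, apart from ties. We assume no continuity. Write $c(\pi)$ for the absolute covariance of the outputs in a table $\pi$.

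**Theorem 2** *Let $S$ be valid for $\mathcal B$. Let $\pi,\pi'$ be tables of true edges, in the same or different models in $\mathcal B$. If $c(\pi)>c(\pi')$, then $S(\pi)>S(\pi')$.*

**Proof:** Call a table *bare* if both inputs are the constant $0$, its four probabilities are positive, and its covariance is nonzero. We view it as a $2\times2$ matrix. Every bare table comes from a two-vertex model in $\mathcal B$. A *channel* is a positive, nonsingular $2\times2$ stochastic matrix. We use two operations that stay within $\mathcal B$.

*Attaching a channel.* Add a leaf with constant input whose edge factor is a channel. The law of the old variables is unchanged. By the SDA, passing one output of a bare table through a channel strictly lowers $S$.

*Hiding an input.* Remove the field at $i$, and move $X_i$ to a new leaf attached to $i$. Give the leaf a coupling $K>\max|h_i|$ and the field $\operatorname{artanh}(\tanh h_i/\tanh K)$. Summing out the leaf restores $h_i$. So the old outputs keep their law, while vertex $i$ now has constant input.

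First suppose that $\pi,\pi'$ are bare. Let $\mathcal R$ be the set of bare tables with score at most $S(\pi)$, and let $\overline{\mathcal R}$ be its closure among bare tables. Then $\overline{\mathcal R}$ is closed under channels and transposition. It is also closed under negating an output, which is a limit of channels.

**Step 1: Moving a marginal without losing covariance.** Describe a table with positive covariance by $\sigma=(p,a,d)$, where
$$p=P(Y_1=+),\quad a=P(Y_2=+|Y_1=-),\quad a+d=P(Y_2=+|Y_1=+).$$
Its covariance is $4p(1-p)d$. For $0<t<1$, define $\Lambda_t\sigma=(p,(1-t)a,d)$ on the open set where $a+d/(1-t)<1$. We claim that $\overline{\mathcal R}$ is closed under $\Lambda_t$.

Given $\sigma$ in this set, consider the chain $1-2-3$ with $J_{12}=M$, $J_{23}=3M$, and the following independent fields, all hidden:

- $h_1=10M$ with probability $p$, and $-10M$ otherwise;
- $h_2=10M$ with probability $a$, $0$ with probability $d/(1-t)$, and $-10M$ otherwise;
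- $h_3=-10M$ with probability $t$, and $0$ otherwise.

As $M\to\infty$, each output with a nonzero field takes its sign. If $h_3=0$, then $Y_3=Y_2$. If $h_2=0$, then $Y_2=Y_1$ when $h_3=0$, and $Y_2=-1$ otherwise. So the table $\Phi_M(\sigma)$ of $(1,2)$ tends to $\sigma$, and the table $\Psi_M(\sigma)$ of $(1,3)$ tends to $\Lambda_t\sigma$. Both limits are locally uniform in $\sigma$.

Now fix $\sigma\in\mathcal R$ in the domain of $\Lambda_t$. For large $M$, the continuous map $\sigma'\mapsto\sigma+\sigma'-\Phi_M(\sigma')$ sends a small closed ball around $\sigma$ into itself. Brouwer's theorem gives $\sigma_M\to\sigma$ with $\Phi_M(\sigma_M)=\sigma$ exactly. By the SDA, $\Psi_M(\sigma_M)\in\mathcal R$. Hence $\Lambda_t\sigma\in\overline{\mathcal R}$, and the claim follows by continuity of $\Lambda_t$.

**Step 2: Filling the level sets.** The tables with covariance $c>0$ are parametrized by their marginals $p,q$ in the open convex set
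$$\Omega_c=\{(p,q)\in(0,1)^2:\ 4p(1-q)>c,\ \ 4q(1-p)>c\}.$$
Step 1 lets us lower $q$, at fixed $p$ and $c$, by any amount less than $a(1-a-d)/(1-a)$. This bound is positive and continuous. Negating both outputs lets us raise $q$, and transposing lets us move $p$.

Thus $\overline{\mathcal R}\cap\Omega_c$ is both open and closed in $\Omega_c$. It is nonempty for $0<c\le c(\pi)$, as we see by applying negations and channels to $\pi$. So $\overline{\mathcal R}$ contains every bare table whose absolute covariance is at most $c(\pi)$.

**Step 3: Reaching $\pi'$ exactly.** Choose a symmetric channel $N$ so close to the identity that $\sigma_0=N^{-1}\pi'N^{-1}$ is bare and $c(\sigma_0)<c(\pi)$. By Step 2, there are tables $\sigma\in\mathcal R$ arbitrarily close to $\sigma_0$.

For such a $\sigma$, choose a channel $N_1$ close to $N$ so that $N_1^\top\sigma$ has the same row sums as $\pi'$. Then $N_2=(N_1^\top\sigma)^{-1}\pi'$ has row sums one and is close to $N$, so it is a channel. Since $\pi'=N_1^\top\sigma N_2$, we get $S(\pi')<S(\sigma)\le S(\pi)$.

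**Step 4: General edges.** Attach nearly noiseless channels to both ends of the edge with table $\pi$. The two new leaves have a bare table $\sigma$ with $S(\sigma)<S(\pi)$, and $c(\sigma)$ is as close to $c(\pi)$ as we like.

Next, replace the edge $(i,j)$ with table $\pi'$ by a path $i-i'-j'-j$. Give the new vertices constant inputs and zero fields, and use couplings $K,J',K$ with $\tanh^2K\,\tanh J'=\tanh J_{ij}$. The old variables keep their law. So the bare table $\sigma'$ of $(i',j')$ satisfies $S(\sigma')>S(\pi')$, and $c(\sigma')\to c(\pi')$ as $K\to\infty$.

We can thus arrange $c(\sigma)>c(\sigma')$, which gives $S(\pi)>S(\sigma)>S(\sigma')>S(\pi')$. ■

Bradley and Guestrin's *Local Linear Entropy Scores* are the linear combinations of entropies of subsets of $\{X_i,Y_i,X_j,Y_j\}$. They include mutual information, local Conditional Mutual Information and Decomposable Conditional Influence. The negative result for these scores turns out to need neither dependent inputs nor cross factors.

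**Corollary 3** *No symmetric Local Linear Entropy Score is valid for $\mathcal B$.*

**Proof:** On bare tables, such a score equals $w\,(H(Y_1)+H(Y_2))+w'\,I(Y_1;Y_2)$, which is continuous. If it is valid, Theorem 2 makes it a strictly increasing function of $c$ alone. Letting $c\to0$ with fixed marginals $p,q$ forces $w=0$. In the same limit,
$$I(Y_1;Y_2)\sim \frac{c^2}{32\,p(1-p)q(1-q)},$$
which depends on the marginals. So $w'=0$, and the score is constant, a contradiction. ■

### 3.3. Three Labels

**Theorem 4** *No local score is valid for the models with independent inputs, input-free associative edge factors, one ternary output, and all other outputs binary.*

**Proof:** Let $Y_1,Y_3\in\{\pm1\}$ and $Y_2\in\{-1,0,1\}$. For $y=\pm1$ we have $yy_2=2\cdot\mathbf 1[y=y_2]-y_2^2$. So any factor $\exp(Jyy_2)$ is associative, up to a node factor.

Let $X_1,X_2,X_3$ be independent fair signs, and consider the chain $1-2-3$ given by
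$$P(y|x)\propto\exp\big(M(10x_1y_1+5x_2y_2-5y_2^2+x_3y_3+y_1y_2+2y_2y_3)\big).$$
The exponent has a unique maximizer. It has $y_1=x_1$ and $y_2\ne-x_2$. If $x_1=x_3=-x_2$, then $(y_2,y_3)=(0,x_3)$, and otherwise $(y_2,y_3)=(x_2,x_2)$. Hence, as $M\to\infty$,
$$r:=\mathrm E[Y_1Y_3]\to\tfrac12,\qquad \mu:=\mathrm E[Y_1Y_2]\to\tfrac14,\qquad z:=P(Y_2=0)\to\tfrac14 .$$
For each $M$, the model is invariant under negating all variables. So $r,\mu,z$ determine the laws of $(Y_1,Y_3)$ and $(Y_1,Y_2)$.

Hide the three inputs in binary leaves. This works at vertex 2 as well. A leaf with coupling $K$ and field $hx_2$ adds $\log\cosh(Ky_2+hx_2)$ to the exponent. This equals $\operatorname{artanh}(\tanh K\tanh h)\,x_2y_2$ plus a function of $y_2^2$, which an input-free node factor can cancel.

Now form a second model, the chain $1-3-2$ with constant inputs. Let $Y_1,Y_3$ be fair signs with $\mathrm E[Y_1Y_3]=r$. Let $Y_2=VY_3$, where $V\in\{-1,0,1\}$ is independent of them, $P(V=0)=z$, and $\mathrm EV=\mu/r$. The law of $V$ tends to $(\frac18,\frac14,\frac58)$. So for large $M$ this model exists, and its factors are positive and of the required form.

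The two models have identical tables $\pi_{12}$ and identical tables $\pi_{13}$. The first requires $S(\pi_{12})>S(\pi_{13})$, and the second requires the reverse. ■

## 4. Recovering Trees with Comparisons

A score evaluates each candidate edge separately. To build a spanning tree, however, we need only decide between rival candidates, and we may look at both at once.

### 4.1. A Sign Rule

Consider ordered pairs $(i,j)\neq(k,l)$ with $\{i,k\}\cap\{j,l\}=\emptyset$. We allow $k=i$ or $l=j$. Let $X_{ijkl}$ denote their inputs. For a value $x$ of $X_{ijkl}$ and signs $\lambda,\rho$, define
$$D_{\lambda\rho}(x)=\det\big[P(X_{ijkl}=x,\ Y_i=s,\ Y_k=\lambda s,\ Y_j=t,\ Y_l=\rho t)\big]_{s,t\in\{+1,-1\}} .$$
This measures the association between $Y_i$ and $Y_j$ on a stratum where each agrees or disagrees with its rival. Call $(\lambda,\rho)$ *feasible* unless $k=i,\lambda=-1$ or $l=j,\rho=-1$. In those two cases the determinant is zero.

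We say that $(k,l)$ *straddles* a true edge $(i,j)$ if $k$ is on $i$'s side and $l$ is on $j$'s side.

**Lemma 5** *In a model in $\mathcal L$, suppose $(k,l)$ straddles $(i,j)\in T$. For all $x$ and all feasible $(\lambda,\rho)$, the determinant $D_{\lambda\rho}(x)$ has the same sign (positive, negative or zero) as $\theta(x_i,x_j)-1$.*

**Proof:** Condition on $X_{ijkl}=x$. Let $\xi$ and $\eta$ be the inputs on $i$'s side and on $j$'s side. They are conditionally independent, because $P(\mathcal X)$ is Markov on $T$.

Let $a_\xi(s,y)$ be the product of the factors within $i$'s side, summed over the outputs there subject to $Y_i=s$ and $Y_k=y$. Let $a_\xi(s)=\sum_ya_\xi(s,y)$. Define $b_\eta$ likewise on $j$'s side. Then
$$Z(\xi,\eta)=\sum_{s,t}a_\xi(s)\phi(s,t)b_\eta(t),$$
where the sum is over all labels. The $(s,t)$ entry of our matrix is
$$P(x)\,\phi(s,t)\,\mathrm E\big[a_\xi(s,\lambda s)\,b_\eta(t,\rho t)/Z(\xi,\eta)\big].$$
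Let $\xi',\eta'$ be independent copies. Since all four variables are independent, we may pair them differently in the two terms of the determinant:
$$D_{\lambda\rho}(x)=P(x)^2\,\mathrm E\big[a_\xi(+,\lambda)\,a_{\xi'}(-,-\lambda)\,b_\eta(+,\rho)\,b_{\eta'}(-,-\rho)\,\Delta\big], \tag{3}$$
$$\Delta=\frac{\phi(+,+)\phi(-,-)}{Z(\xi,\eta)Z(\xi',\eta')}-\frac{\phi(+,-)\phi(-,+)}{Z(\xi,\eta')Z(\xi',\eta)} .$$
By feasibility, the four weights in (3) are positive. The sign of $\Delta$ is that of $\theta Z(\xi,\eta')Z(\xi',\eta)-Z(\xi,\eta)Z(\xi',\eta')$, which expands to
$$\sum_{s,s',t,t'}a_\xi(s)a_{\xi'}(s')b_\eta(t)b_{\eta'}(t')\big[\theta\,\phi(s,t')\phi(s',t)-\phi(s,t)\phi(s',t')\big]. \tag{4}$$
If $\theta>1$, alignment makes every bracket nonnegative, and those with $s=s'$ are positive. If $\theta<1$, the signs are reversed. If $\theta=1$, every bracket vanishes. ■

### 4.2. Comparing Two Edges

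By the lemma, the determinants agree in sign when they are oriented by the true edge. We measure this agreement by
$$W(ij,kl)=\sum_x\big(D_{++}(x)+D_{--}(x)\big)\big(D_{+-}(x)+D_{-+}(x)\big).$$
This is a polynomial of degree four in the marginal of at most four vertices. Algorithm 1 uses it in place of edge weights, merging clusters in the manner of Borůvka (1926).

> **Algorithm 1** Tree Recovery by Comparisons
>
> **Input:** Marginals on at most four vertices.
>
> Place each vertex in its own cluster.
>
> **while** there is more than one cluster **do**
>
> 1. Find a cluster $C$ and a pair $i\in C$, $j\notin C$ such that $W(ij,kl)>0$ for every other pair $k\in C$, $l\notin C$.
> 2. Select edge $(i,j)$, and merge the clusters of $i$ and $j$.
>
> **Return:** The selected edges.

**Theorem 6** *In every model in $\mathcal L$, if $(k,l)$ straddles $(i,j)\in T$, then*
$$W(ij,kl)=-W(kl,ij)>0 .$$
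*Algorithm 1 returns $T$, and can be run with $O(n^3)$ comparisons.*

**Proof:** Exchanging the roles of the two pairs swaps the rows of the matrix defining $D_{\lambda\rho}$ if $\lambda=-1$, and swaps its columns if $\rho=-1$. So $D_{\lambda\rho}$ is multiplied by $\lambda\rho$, and $W$ changes sign. This holds for every distribution.

The stratum $(+,+)$ is feasible, and so is at least one of $(+,-)$ and $(-,+)$. By Lemma 5, each summand of $W(ij,kl)$ is nonnegative, and it is positive when $\theta(x_i,x_j)\ne1$.

Assume inductively that each cluster is a subtree of $T$. Contracting the clusters gives a tree. A leaf cluster $C$ of that tree has exactly one outgoing true edge, and every other pair leaving $C$ straddles it. So the algorithm can proceed.

Conversely, suppose $k\in C$ and $l\notin C$ are not adjacent, where $C$ is any cluster. The path from $k$ to $l$ leaves $C$ by a true edge $(i,j)$, which $(k,l)$ straddles. Then $W(kl,ij)<0$, so $(k,l)$ is not selected. This completes the induction.

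Whether a cluster has a winning pair depends only on its vertex set. One elimination pass and one verification pass decide this in $O(n^2)$ comparisons. Fewer than $2n$ clusters are ever formed. ■

Bradley and Guestrin also test models whose *joint* law is proportional to a product of factors on $T$. Lemma 5 is immediate for these, since each feasible matrix is a positive row and column rescaling of $[\phi(s,t)]_{s,t=\pm1}$. So Theorem 6 applies to both their tractable and their intractable joints, with or without cross factors, and with associative or (almost surely) random factors.

### 4.3. Sample Complexity

For binary outputs, we can bound the margins directly. There is no restriction on the degree.

**Theorem 7** *Each of the following sample sizes suffices to recover $T$ from i.i.d. examples with probability at least $1-\gamma$.*

*(a) Take a model in $\mathcal B$ with $|J_{ij}|\le\beta$ and $c_{ij}\ge\kappa$ on every edge. The maximum spanning tree of empirical absolute covariances needs*
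$$O\big(e^{4\beta}\kappa^{-2}\log(n/\gamma)\big)$$
*examples of the outputs alone, whatever the fields and input arities.*

*(b) Take a model in $\mathcal L$ with binary outputs and $|\log\phi_{ij}|\le\beta$. Suppose that every assignment to the inputs and outputs of at most four vertices has probability at least $\delta$. Suppose also that $\mathrm E|\mathrm{Cov}(Y_i,Y_j|X_{ijkl})|\ge\kappa$ whenever $(k,l)$ straddles $(i,j)\in T$. Algorithm 1, run on empirical marginals, needs*
$$e^{O(\beta)}(\kappa\delta)^{-O(1)}\log(n/\gamma)$$
*examples.*

**Proof:** (a) By Theorem 1, the SDA holds with margin $(1-\tanh\beta)\kappa\ge e^{-2\beta}\kappa$. Apply Hoeffding's inequality and a union bound to all first and second moments.

(b) Fix a straddling pair and a value $x$ with $|\mathrm{Cov}(Y_i,Y_j|x)|\ge\kappa$. In the notation of Lemma 5, let
$$\Gamma=a_\xi(+)\,a_{\xi'}(-)\,b_\eta(+)\,b_{\eta'}(-)\,|\Delta| .$$
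The calculation giving (3), applied to the conditional table of $Y_i,Y_j$ alone, shows that $\mathrm E\Gamma=|\mathrm{Cov}(Y_i,Y_j|x)|/4$. The absolute value of the integrand in (3) is $\Gamma$ times four ratios, of which the first is $a_\xi(+,\lambda)/a_\xi(+)$. We show that each ratio costs at most a factor $e^{-12\beta}\delta$.

If $k=i$, the first ratio is one. Otherwise, let $\zeta$ be the inputs strictly beyond $k$ as seen from $i$. Given $x$, they are independent of all other inputs. Let $\nu_\zeta$ be the conditional law of $Y_k$ after deleting the edge from $k$ toward $i$. Up to a scalar that cancels from both $\Gamma$ and the ratio,
$$a_\xi(s,y)=w(s,y)\,\nu_\zeta(y),\qquad e^{-2\beta}\le \frac{w(s,+)}{w(s,-)}\le e^{2\beta},$$
where $w$ does not depend on $\zeta$. This has three consequences.

- The ratio is at least $e^{-2\beta}\nu_\zeta(\lambda)$.
- Since $P(Y_k=\lambda|\mathcal X)\le e^{2\beta}\nu_\zeta(\lambda)$, we have $\mathrm E\,\nu_\zeta(\lambda)\ge e^{-2\beta}\delta$.
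- Changing $\zeta$ changes each $a_\xi(s)$ by a factor of at most $e^{2\beta}$. By (4), $\Gamma$ is a ratio of two quadratic forms in these numbers with nonnegative coefficients. So $\Gamma$ changes by a factor of at most $e^{8\beta}$.

Averaging over $\zeta$ gives the stated cost. The other three ratios are handled in the same way, each in its own independent variable. Hence $|D_{\lambda\rho}(x)|\ge e^{-48\beta}\delta^6\kappa/4$ on every feasible stratum, and
$$W(ij,kl)\ge\epsilon:=e^{-96\beta}\delta^{12}\kappa^2/16 .$$

Each $W$ depends on at most $1/\delta$ probabilities, and its partial derivatives are bounded by an absolute constant. Estimating all $O(n^4/\delta)$ probabilities to within a small multiple of $\epsilon\delta$ therefore preserves the sign of every straddling comparison. The proof of Theorem 6 uses only these signs and antisymmetry. Hoeffding's inequality and a union bound finish the proof. ■

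## 5. Discussion

The partition function alone defeats entropy scores on binary models, and all local scores once a third label is allowed. Yet in both cases the tree remains visible in small marginals. The negative results come from assigning each pair a number separately.

Three questions remain. We do not know whether marginals of bounded order identify the tree when factors on three or more labels are not aligned. We also do not know whether some score is valid for binary outputs with cross factors, although Theorem 2 fixes how it would have to order the edges of combs. Finally, our results are theoretical and the exponents in Theorem 7(b) are not optimized, so the practical value of the comparison $W$ is untested.
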